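\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On a Model-Free Tail Bound for Root-Finding in Shape Exchangeable Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A randomly growing tree is shape exchangeable if growth histories with the same unrooted outcome are equally likely. Examples include uniform attachment, linear preferential attachment, and diffusion over regular trees. We study root-finding for this entire class. We first prove a de Finetti theorem, which represents every such process as a unique mixture of explicit growth processes. We deduce that the root has confidence sets of bounded size at every level if and only if, almost surely, the tree does not remain a path and the root does not remain a leaf. Otherwise, at all sufficiently small error levels, the optimal size for a tree on $n$ vertices has order $\sqrt n$ or $n$. Next we show that the growth of the maximum degree alone gives a tail bound. Suppose that almost surely the tree does not remain a path and its maximum degree is at most $1+e^{(1+o(1))h(\log n)}$, where $h$ satisfies mild regularity conditions and $h(y)/y\to\gamma<1$. Then the limiting conditional probability that the $K$ most central vertices miss the root is almost surely at most
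$$\exp\left\{-(1-\gamma-o(1))\int_0^{\log K}\frac{y}{h(y)}\,dy\right\}.$$
For every such $h$, this rate is attained by some shape exchangeable process.
\end{abstract}

\section{Introduction}

How much a large network reveals about its origin is a basic question in the statistics of random graphs. Its simplest version concerns a randomly growing tree $\{T_n\}_{n\in\mathbb{N}}$, in which $T_n$ has vertex set $[n]=\{1,\ldots,n\}$ and is obtained by joining $n$ to a vertex of $T_{n-1}$. We call the possible values of $T_n$ recursive trees, and we write $T_\infty=\bigcup_nT_n$. An observer sees $T_n$ with its labels randomly permuted, and must list $K$ vertices in the hope of including the root, vertex $1$. \cite{bubeck2017} discovered that under uniform and preferential attachment the error probability can be made small with $K$ independent of $n$. One of their methods lists the vertices with the smallest values of the subtree product
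$$\varphi_T(v)=\prod_{u\neq v}|(T,v)_{u\downarrow}|,$$
where $(T,v)_{u\downarrow}$ consists of $u$ and its descendants when $T$ is rooted at $v$. We call these vertices the most central. The ranking is the same as that given by the rumor centrality of \cite{shah2011}.

The error of root-finding has been studied model by model. For uniform attachment, \cite{bubeck2017} used a lower-tail bound for
$$X=\prod_{i=1}^{\infty}\min\{E_1+\cdots+E_i,1\},$$
where the $E_i$ are iid exponential variables. The same variable appears in the work of \cite{khim2017} on regular trees and of \cite{reddad2019} on seed-finding. \cite{justice2019} found tight asymptotic bounds for its tail by representing it as a Poisson product. Later, \cite{addario2024} proved that the optimal size at error level $\varepsilon$ is $\exp\{\Theta(\sqrt{\log(1/\varepsilon)})\}$ for uniform attachment and for regular trees, and \cite{contat2024} proved that it is $\varepsilon^{-1+o(1)}$ for linear preferential attachment. Bounds for more general degree-based rules were given by \cite{banerjee2022}. These analyses rely on the urns or branching processes that describe the model in question.

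The optimality of the subtree product, in contrast, needs only a symmetry. Following \cite{crane2021}, we call the process \emph{shape exchangeable} if $\prob(T_n=t)=\prob(T_n=t')$ whenever the recursive trees $t$ and $t'$ have the same shape, that is, are isomorphic as unrooted trees. Uniform attachment, linear preferential attachment, and diffusion over a regular tree have this property, while nonlinear attachment rules generally do not. A \emph{history} of a finite tree is an ordering of its vertices in which every initial segment is connected. We will use the following fact.

\vspace{2mm}

\noindent\textbf{From \cite{crane2021}}: For a shape exchangeable process, the order of arrival is conditionally uniform over the histories of the observed tree. In particular, the conditional probability that $v$ is the root is
\begin{equation}\label{post}
\pi_n(v)=\frac{1/\varphi_{T_n}(v)}{\sum_u1/\varphi_{T_n}(u)}.
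\end{equation}

\vspace{2mm}

Hence the $K$ most central vertices form an optimal list. Its conditional error, its error, and the optimal size at level $\varepsilon$ are
$$\rho_n(K)=1-\max_{|S|\leq K}\sum_{v\in S}\pi_n(v),\qquad e_n(K)=\EX{\rho_n(K)},\qquad K_n(\varepsilon)=\min\{K:e_n(K)\leq\varepsilon\}.$$
Formula \eqref{post} does not say which processes have the symmetry, when $K_n(\varepsilon)$ stays bounded, or what should replace the tail bound for $X$ when no urn is available.

In this paper, we answer these three questions. We start by classifying all shape exchangeable processes (Theorem \ref{thm:rep}). The classification shows that within this class there are exactly two obstructions to root-finding: the tree may remain a path, which costs order $\sqrt n$ vertices, or the root may remain a leaf, which costs order $n$ (Theorem \ref{thm:tri}). When neither occurs, any fixed number of initial vertices can be found as well. We then bound $e_n(K)$, uniformly in $n$, using only the growth of the maximum degree and the probability that the process begins with a long path (Theorem \ref{thm:tail}). This one inequality yields both the known order for each regular tree and the known exponent for linear preferential attachment. Its rate, including the leading constant, is the best possible for every degree profile that we consider (Theorem \ref{thm:sharp}).

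The closest precedents for the classification concern rooted trees. \cite{evans2012} described the boundaries of trickle-down processes, \cite{grubel2023} gave a de Finetti theorem for growing binary trees, and \cite{zhang2026} identified the Martin boundary of unlabeled rooted trees in terms of recursive paintboxes. Once its starting point is given, our growth rule is of this same trickle-down type. The additional task in the unrooted problem is to determine where the root must be placed, and what happens when it escapes from the center of the tree. Our proofs do not use the rooted results.

\section{A Representation and Its Consequences for Root-Finding}

We first describe the processes from which all others are built. A \emph{mass tree} is a nonempty finite or countable tree $M$, whose vertices we call \emph{sites}, together with numbers $s(u,v)\in(0,1)$ for ordered pairs of adjacent sites, such that
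$$s(u,v)+s(v,u)=1\qquad\text{and}\qquad a(u):=1-\sum_{v\sim u}s(u,v)\geq0.$$
Infinite degrees are allowed. One should think of $s(u,v)$ as the mass on $v$'s side of the edge. Since $M$ is a tree, there are positive weights $w(u)$, unique up to a common factor, with
\begin{equation}\label{balance}
w(u)s(u,v)=w(v)s(v,u).
\end{equation}
We call $M$ \emph{summable} if $\sum_uw(u)<\infty$. In that case we normalize so that $\max_uw(u)=1$, and we set
$$Z=\sum_uw(u)(1+a(u)),\qquad\rho_M(K)=1-\frac1Z\max_{|S|\leq K}\sum_{u\in S}w(u).$$
The \emph{line} $L$ is the mass tree on $\mathbb{Z}$ with $s(i,i\pm1)=1/2$, and we set $\rho_L(K)=1$. Let $\cM$ consist of the summable mass trees and the line, taken up to isomorphism.

Each $M\in\cM$ defines a randomly growing tree, whose law we denote by $Q_M$. Every vertex either occupies a site of $M$ or is \emph{sterile}, meaning that it occupies no site and stays a leaf. If $M$ is summable, then with probability $w(u)/Z$ vertex $1$ occupies $u$, and with probability $w(u)a(u)/Z$ vertex $1$ is sterile and vertex $2$ occupies $u$. If $M=L$, vertex $1$ occupies $0$. Thereafter, if $A$ is the set of occupied sites, the next vertex
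\begin{itemize}
\item occupies $v$ and is joined to the occupant of $u$ with probability $s(u,v)$, for each adjacent pair $u\in A$, $v\notin A$;
\item is sterile and is joined to the occupant of $u$ with probability $a(u)$, for each $u\in A$.
\end{itemize}
Since $A$ spans $|A|-1$ edges, these probabilities sum to $|A|-(|A|-1)=1$. We identify a site with its occupant, and for a recursive tree $t$ on $[k]$ we write $Q_M(t)=Q_M(T_k=t)$.

\begin{lemma}\label{lem:Q}
For every $M\in\cM$, the law $Q_M$ is shape exchangeable. Under $Q_M$, almost surely, the sites of $M$ are exactly the non-leaves of $T_\infty$, and
\begin{equation}\label{lln}
s(u,v)=\lim_{n\to\infty}|(T_n,u)_{v\downarrow}|/n.
\end{equation}
Moreover, $T_\infty$ is almost surely a path if $M=L$, and almost surely not a path otherwise.
\end{lemma}

\begin{proof}
Let $t$ be a recursive tree on $[k]$ with $k\geq2$. We have $Q_L(t)=2^{2-k}$ if $t$ is a path, and $Q_L(t)=0$ otherwise. Now let $M$ be summable. A \emph{placement} of $t$ is a set $D\neq[k]$ of leaves of $t$ together with an injective graph homomorphism $f:t\setminus D\to M$. Its weight is
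\begin{equation}\label{place}
W(D,f)=w(f(i_0))\prod_{(i,j)}s(f(i),f(j))\prod_{j\in D}a(f(j')).
\end{equation}
Here $i_0$ is a vertex of $t\setminus D$, the first product is over the edges of $t\setminus D$ directed away from $i_0$, and $j'$ is the neighbor of the leaf $j$. By \eqref{balance}, the weight does not depend on $i_0$. Taking $i_0=\min([k]\setminus D)$, we see that $W(D,f)/Z$ is the probability that $T_k=t$ with sterile set $D$ and positions $f$. Hence $Q_M(t)=Z^{-1}\sum_{D,f}W(D,f)$, which depends only on the shape of $t$.

Every site is eventually occupied because $s>0$. A site with $a(u)>0$ acquires infinitely many sterile neighbors, and a site with $a(u)=0$ has at least two neighbors in $M$ because $s<1$. So no site is a leaf of $T_\infty$. Suppose that adjacent sites $u$ and $v$ are occupied, and that $j$ sites are occupied on $v$'s side of their edge. The next vertex joins that side with probability $j-(j-1)-s(v,u)=s(u,v)$, and the law of large numbers gives \eqref{lln}.

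Finally, if $T_\infty$ is a path, then $a\equiv0$ and all sites have degree two. Thus $M$ is a copy of $\mathbb{Z}$ on which $s(i,i+1)$ is constant. Its weights form a two-sided geometric sequence, so it is not summable.
\end{proof}

A finite tree $\tau$ with $N$ vertices is itself a mass tree, with $s(u,v)=|(\tau,u)_{v\downarrow}|/N$ and $a\equiv1/N$. Since $\varphi_\tau(u)/\varphi_\tau(v)=s(u,v)/s(v,u)$ for adjacent $u$ and $v$, its weights are proportional to $1/\varphi_\tau$. Let $H_\tau(t)$ be the probability that the first $k$ vertices of a uniform history of $\tau$, labeled in order, form the recursive tree $t$. The next lemma plays the role of the comparison between sampling with and without replacement in \cite{diaconis1980}.

\begin{lemma}\label{lem:finite}
For $2\leq k\leq N$ and every recursive tree $t$ on $[k]$, we have $|H_\tau(t)-Q_\tau(t)|\leq k^2/N$.
\end{lemma}

\begin{proof}
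By the hook length formula for forests, a uniform history starts at $u$ with probability $w(u)/\sum_vw(v)=(1+1/N)w(u)/Z$. Given its first $j$ vertices, it continues across a boundary edge $(u,v)$ with probability $Ns(u,v)/(N-j)$. It therefore begins with a given embedding $f$ of $t$ with probability $W(\emptyset,f)/(cZ)$, where
$$c=(1+1/N)^{-1}\prod_{j=1}^{k-1}(1-j/N)\geq1-k^2/N.$$
Thus $Q_\tau(t)\geq cH_\tau(t)$ for all $t$, and the two laws are within $1-c$ in total variation.
\end{proof}

Our estimates all come from viewing a summable mass tree from its center. Fix a site $o$ with $w(o)=1$. From now on, parents, children, and generations in $M$ are taken relative to $o$, and $|u|$ is the generation of $u$. Put $s_o=r_o=1$. For $u\neq o$ with parent $\bar u$, define the mass and the odds of $u$ by
$$s_u=s(\bar u,u),\qquad r_u=\frac{s_u}{1-s_u}.$$
Writing $\sum_c$ for a sum over the children of $u$, we have $s_u=a(u)+\sum_cs_c$. It follows that $\sum_ua(u)\leq1$, and that the masses of the roots of disjoint subtrees sum to at most $1$. The choice of $o$ gives $s_u\leq1/2$ for $u\neq o$, and \eqref{balance} gives $w(u)=w(\bar u)r_u$. The key observation is that the odds, like the masses, cannot increase in total when passed to the children:
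\begin{equation}\label{odds}
\sum_cr_c\leq\frac{\sum_cs_c}{1-s_u}\leq r_u\quad\text{if }u\neq o,\qquad\qquad\sum_cr_c\leq2\quad\text{if }u=o.
\end{equation}
In the subtree of a site $u\neq o$, each generation therefore has at most $r_u$ times the total weight of the previous one. If $s_u<1/2$, we obtain
\begin{equation}\label{subtree}
\sum_{v\text{ in the subtree of }u}w(v)\leq\frac{w(u)}{1-r_u}=w(\bar u)\frac{s_u}{1-2s_u}.
\end{equation}

\begin{remark}\label{rem:X}
The weight $w(u)$ is a product of factors $s_v/(1-s_v)$ along a path. The variable $X$ arises when the denominator of such a product is bounded separately from its numerator. Inequality \eqref{odds} keeps the two together, and needs no distributional assumption. We also note that \eqref{subtree} supplies many examples. Any rooted tree with positive masses satisfying $s_o=1$, $s_u\geq\sum_cs_c$, and $\sup_{u\neq o}s_u<1/2$ is a summable mass tree.
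\end{remark}

\begin{lemma}\label{lem:geom}
Let $M$ be summable. For all $m,R\in\mathbb{N}$ and $\delta\in(0,1/6)$, we have
\begin{align}
Q_M(T_m\text{ is not a path})&\leq2\delta m+\frac{2m+1+1/(2\delta)}{Z},\label{path}\\
\sum_{|u|>R}w(u)&\leq Ze^{1-R/(4Z)}.\label{depth}
\end{align}
\end{lemma}

\begin{proof}
Since $1/2-\delta>1/3$, the sites of mass at least $1/2-\delta$ form a finite or infinite path $P$ containing $o$. By \eqref{subtree}, the sites outside $P$ have total weight at most $1/(2\delta)$. The sites of $P$ at distance less than $m$ from an endpoint have total weight at most $2m$, and $\sum_uw(u)a(u)\leq1$. Hence, except with probability $(2m+1+1/(2\delta))/Z$, vertex $1$ occupies a site of $P$ at distance at least $m$ from its endpoints. From such a start, as long as the tree is an interval of $P$ with fewer than $m$ vertices, the next vertex extends it along $P$ with probability at least $1-2\delta$. This proves \eqref{path}.

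Let $G_j$ be the total weight of generation $j$, and let $\kappa=\lceil eZ\rceil\leq4Z$. By \eqref{odds}, $G_1\geq G_2\geq\cdots$, so $G_\kappa\leq Z/\kappa\leq1/e$. Odds are nonincreasing along paths from $o$, so $r_u^\kappa\leq w(u)\leq1/e$ when $|u|=\kappa$. Using \eqref{odds} again, we get $G_{j+1}\leq e^{-1/\kappa}G_j$ for $j\geq\kappa$. Thus $\sum_{j>R}G_j\leq Ze^{1-R/\kappa}$ for $R\geq\kappa$, and the same bound is trivial for $R<\kappa$.
\end{proof}

By Lemma \ref{lem:Q}, the law $Q_M$ determines $M$. We may therefore metrize $\cM$ so that $M_n\to M$ means $Q_{M_n}(t)\to Q_M(t)$ for every $t$. Lemma \ref{lem:compact} in the appendix uses the preceding estimates to show that $\cM$ is compact and that $\rho_M(K)$ is continuous in $M$. With this in hand, the classification follows from the reverse martingale method familiar from the theory of exchangeability (see \citealp{aldous1985}).

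\begin{theorem}\label{thm:rep}
A randomly growing tree is shape exchangeable if and only if its law is
$$\int_{\cM}Q_M\,\nu(dM)$$
for a probability measure $\nu$ on $\cM$. In that case, the non-leaves of $T_\infty$ with the limits \eqref{lln} almost surely form a mass tree $\bM\in\cM$. The measure $\nu$ is unique and is the law of $\bM$, and given $\bM$ the process has law $Q_{\bM}$. Furthermore, for every $K$,
\begin{equation}\label{rholimit}
\lim_{n\to\infty}\rho_n(K)=\rho_{\bM}(K)\qquad\text{almost surely.}
\end{equation}
\end{theorem}

\begin{proof}
Mixtures of the laws $Q_M$ are shape exchangeable by Lemma \ref{lem:Q}. Conversely, take a shape exchangeable process. Let $\mathcal{G}_n$ be generated by the shapes of $T_n,T_{n+1},\ldots$, and let $\mathcal{G}_\infty=\bigcap_n\mathcal{G}_n$. An isomorphism between two recursive trees on $[n]$, extended by the identity on larger labels, gives a bijection between their recursive extensions to $[N]$. This bijection preserves the shapes at times $n,\ldots,N$, and hence preserves probabilities. So given $\mathcal{G}_n$, the tree $T_n$ is uniform among the recursive trees of its shape. Each of these arises from the same number of histories, namely the number of automorphisms. For $t$ on $[k]$ and $n\geq k$, it follows that
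$$\prob(T_k=t\mid\mathcal{G}_n)=H_{T_n}(t).$$
By reverse martingale convergence and Lemma \ref{lem:finite}, almost surely $Q_{T_n}(t)\to\prob(T_k=t\mid\mathcal{G}_\infty)$ for every $t$. Since $\cM$ is compact, the mass trees $T_n$ converge almost surely to a $\mathcal{G}_\infty$-measurable element $\bM$ of $\cM$. The conditional law of the process given $\mathcal{G}_\infty$, and hence given $\bM$, is $Q_{\bM}$. This proves the representation.

The mass tree formed by the non-leaves of $T_\infty$ is a measurable function of the process, as the placement formula \eqref{place} shows. By Lemma \ref{lem:Q} it equals $M$ almost surely under $Q_M$. It therefore equals $\bM$ almost surely, and its law is $\nu$ for any representing measure $\nu$. Finally, on the mass tree $T_n$ we have $\pi_n=(1+1/n)w/Z$, so $|\rho_n(K)-\rho_{T_n}(K)|\leq1/n$. The continuity of $M\mapsto\rho_M(K)$ now gives \eqref{rholimit}.
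\end{proof}

The representation tells us exactly when root-finding is possible. Define
$$p=\prob(T_\infty\text{ is a path}),\qquad q=\prob(\text{vertex $1$ is a leaf of }T_\infty),\qquad e(K)=\sup_ne_n(K).$$

\begin{theorem}\label{thm:tri}
For every shape exchangeable process, we have $e(K)=\EX{\rho_{\bM}(K)}$ and
$$\lim_{K\to\infty}e(K)=p+q.$$
Moreover, the following hold for $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\varepsilon>p+q$, then $K_n(\varepsilon)$ is bounded in $n$.
\item[(ii)] If $q<\varepsilon<p+q$, then $K_n(\varepsilon)\sim z\sqrt n$, where $z>0$ solves $q+p\,\prob(|\zeta|>z)=\varepsilon$ for a standard normal variable $\zeta$.
\item[(iii)] If $\varepsilon<q$, then $(q-\varepsilon)(n-1)\leq K_n(\varepsilon)\leq n$.
\end{enumerate}
In particular, $K_n(\varepsilon)$ is bounded in $n$ for every $\varepsilon>0$ if and only if $p=q=0$.
\end{theorem}

\begin{proof}
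We first show that $e_n(K)\leq e_{n+1}(K)$, by the simulation argument of \cite{bubeck2017}. Each attachment probability is a ratio of two probabilities that depend only on shapes. An observer of $T_n$ can therefore simulate the next step, form the optimal list for the larger tree, and discard the new vertex. This procedure has error $e_{n+1}(K)$, which proves the claim. Together with \eqref{rholimit}, it gives $e(K)=\EX{\rho_{\bM}(K)}$.

By Lemma \ref{lem:Q}, $p=\prob(\bM=L)$, and under $Q_L$ the root is not a leaf of $T_\infty$. For summable $M$, as $K\to\infty$,
$$\rho_M(K)\downarrow\frac1Z\sum_uw(u)a(u)=Q_M(\text{vertex $1$ is a leaf of }T_\infty).$$
Hence $\EX{\rho_{\bM}(K);\,\bM\neq L}\to q$ and $e(K)\to p+q$, which proves (i).

Every leaf $v$ of $T_n$ has $\pi_n(v)\leq1/(n-1)$, by comparison with its neighbor. Therefore
\begin{equation}\label{leaves}
\rho_n(K)\geq\sum_{v\text{ a leaf of }T_n}\pi_n(v)-\frac{K}{n-1}.
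\end{equation}
Taking expectations gives $e_n(K)\geq q-K/(n-1)$, which proves (iii).

For (ii), fix any $z>0$ and let $k_n=\lfloor z\sqrt n\rfloor$. If $T_n$ is a path, then $\pi_n$ is the $\text{Bin}(n-1,1/2)$ distribution along it. By the central limit theorem,
$$\EX{\rho_n(k_n);\,T_n\text{ is a path}}\to p\,\prob(|\zeta|>z).$$
By \eqref{leaves}, the expectation over the complementary event is at least
$$\prob(\text{vertex $1$ is a leaf of $T_n$, and $T_n$ is not a path})-\frac{k_n}{n-1},$$
which tends to $q$. Its upper limit is at most $\EX{\rho_{\bM}(K);\,\bM\neq L}$ for every fixed $K$, and hence at most $q$. Thus $e_n(k_n)\to q+p\,\prob(|\zeta|>z)$. In case (ii) this limit is strictly decreasing in $z$, and the claim follows.
\end{proof}

The same two conditions govern seed-finding.

\begin{corollary}\label{cor:seed}
Consider a shape exchangeable process with $p=q=0$. For all $k\in\mathbb{N}$ and $\varepsilon>0$ there is a $K$ such that, for every $n\geq k$, the $K$ most central vertices of $T_n$ include all of $1,\ldots,k$ with probability at least $1-\varepsilon$.
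\end{corollary}

\begin{proof}
For all $K$ and $\delta>0$, we have $\prob(\pi_n(1)<\delta)\leq e(K)+K\delta$. Hence the variables $1/\pi_n(1)$ are tight. Since $q=0$, almost surely $a\equiv0$ and no vertex is sterile. By \eqref{lln}, the ratio $\pi_n(1)/\pi_n(i)$ then has a finite limit for each $i$. So the variables $1/\pi_n(i)$ are also tight. At most $1/\pi_n(i)$ vertices are at least as central as $i$, which completes the proof.
\end{proof}

\section{Tight Bounds in Terms of the Maximum Degree}

We now turn to the rate at which the error decays. Let $\Delta_n$ be the maximum degree of $T_n$. A \emph{profile} is a nondecreasing function $h:(0,\infty)\to(0,\infty)$ such that $h(y)/y$ is nonincreasing with limit $\gamma<1$, and such that $h$ is either unbounded or identically $\log b$ for an integer $b\geq2$. We say that a process \emph{obeys} $h$ if
$$p=0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\log(\Delta_n-1)}{h(\log n)}\leq1\quad\text{almost surely.}$$
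Departures from this behavior are measured by the events
$$B(m,\eta)=\{T_m\text{ is a path}\}\cup\left\{\Delta_n-1>e^{(1+\eta)h(\log n)}\text{ for some }n\geq m\right\}.$$
The rate associated with $h$ is
$$\Phi(z)=\int_0^z\frac{y}{h(y)}\,dy.$$
This function is convex, and its derivative tends to $1/\gamma\in(1,\infty]$. As $z\to\infty$ it is $O(z^2)$, and it is $o(z^2)$ if $h$ is unbounded. The monotonicity of $h$ and the convexity of $\Phi$ give
\begin{equation}\label{scale}
\theta^2\Phi(z)\leq\Phi(\theta z)\leq\theta\Phi(z),\qquad0\leq\theta\leq1.
\end{equation}

The main step is a bound for a single mass tree. A site with many children of substantial mass would acquire a large degree early, so a degree bound limits how quickly mass can spread. A counting inequality, Lemma \ref{lem:count} in the appendix, turns this into a bound on the number of sites with large weight. We use the notation
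$$y_u=-\log r_u,\qquad x(u)=-\log w(u).$$

\begin{lemma}\label{lem:key}
Let $h$ be a profile and let $0<\delta<1-\gamma$. There are $\eta>0$ and $K_0$, depending only on $h$ and $\delta$, with the following property. If $K\geq K_0$ and $M\in\cM$ satisfies $Q_M(B(\lceil K^\eta\rceil,\eta))<1/4$, then
$$\rho_M(K)\leq e^{-(1-\gamma-\delta)\Phi(\log K)}.$$
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1/8]$ so small that $(1+\eta)\gamma<1$, that $b^{1+\eta}<b+1$ if $h\equiv\log b$, and that
$$\beta:=(1-4\eta)^2\alpha\geq1-\frac\delta4,\qquad\text{where}\quad\alpha=\frac{1-\sqrt\eta}{(1+\eta)^3(1+6\sqrt\eta)}.$$
Put $Y=\log K$, $m=\lceil K^\eta\rceil$, $R=\lceil K^{2\eta}\rceil$, and $B=B(m,\eta)$. Throughout, $K$ is large in terms of $h$ and $\delta$ only. In particular, we assume that $\log(51R)\leq3\eta Y$.

Since $Q_M(B)<1/4$, the tree $M$ is summable, and \eqref{path} with $1/(8m)$ in place of $\delta$ gives $Z<14m$. Also $a\equiv0$, since otherwise some degree would grow linearly and $B$ would have probability one. Let $x_1\leq x_2\leq\cdots$ list the values of $x(u)$ over the sites with $|u|\leq R$, with $x_j=\infty$ if the list runs out. By \eqref{depth}, the remaining sites carry a fraction at most $e^{1-K^\eta/112}$ of the total weight $Z\geq1$. Hence
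\begin{equation}\label{split}
\rho_M(K)\leq e^{1-K^\eta/112}+\sum_{j>K}e^{-x_j}.
\end{equation}
We claim that
\begin{equation}\label{claim}
x_j\geq\beta\,\Phi(\log j)\qquad\text{for all }j>K.
\end{equation}

Suppose first that $h\equiv\log b$, so that $\Phi^{-1}(x)=\sqrt{2x\log b}$. Every site has degree at most $b+1$, since otherwise $B$ would have probability one. Summing Lemma \ref{lem:count}(a) over generations gives $j\leq3R\exp\{\Phi^{-1}(x_j)\}$. Thus $\Phi^{-1}(x_j)\geq(1-3\eta)\log j$ for $j>K$, and \eqref{claim} follows from \eqref{scale}.

Suppose now that $h$ is unbounded. Fix a site $u$ with $|u|<R$ and a number $y\geq0$. Let $d$ be the number of children $c$ of $u$ with $y_c\leq y$. Each of them has $s_c\geq e^{-y}/2$. With probability at least $9/10$, the process starts in a generation at most $R$. The path from such a starting site to $c$ has at most $2R$ edges. Each edge leads either toward $o$ or down the ancestral line of $c$, so once its first endpoint is occupied, it is crossed with probability at least $s_c$ per step. The conditional mean arrival time of $c$ is therefore at most $1+4Re^y\leq5Re^y$.

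Let $n=\lceil50Re^y\rceil\geq m$. By Markov's inequality, each of the $d$ children is vacant at time $n$ with conditional probability at most $1/10$. A second application shows that at least half of them are occupied with conditional probability at least $4/5$. Hence $Q_M(\Delta_n\geq d/2)\geq18/25>Q_M(B)$. The event $\{\Delta_n\geq d/2\}$ thus meets the complement of $B$, and since $\log n\leq y+3\eta Y$, we obtain
\begin{equation}\label{degree}
d\leq4\exp\{(1+\eta)h(y+3\eta Y)\}.
\end{equation}

Set $g(y)=(1+\eta)^3h(y+3\eta Y)$. Both $g(y)$ and $y/g(y)$ are nondecreasing, and $g\geq1$ for large $K$. If $c$ is the $i$th heaviest child of $u$, then \eqref{degree} with $y=y_c$ gives
$$e^{-g(y_c)}\leq(4/i)^{1+\eta}e^{-\eta h(3\eta Y)}.$$
As $h$ is unbounded, these terms sum to at most $1$ for large $K$. Lemma \ref{lem:count}(b) now applies to generations $1,\ldots,R$, and yields
\begin{equation}\label{jbound}
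j\leq3R\exp\left\{\Phi_g^{-1}(x_j)+2\sqrt{x_j}\right\},\qquad\text{where}\quad\Phi_g(z)=\int_0^z\frac{y}{g(y)}\,dy.
\end{equation}
For $z\geq Y/2$ and $y\geq\sqrt\eta\,z$, we have $h(y+3\eta Y)\leq(1+6\sqrt\eta)h(y)$. Integrating over $[\sqrt\eta\,z,z]$ and using \eqref{scale}, we see that $\Phi_g(z)\geq\alpha\Phi(z)$ for all $z\geq Y/2$.

To prove \eqref{claim}, we may assume that $x_j<\Phi(\log j)$. Then $2\sqrt{x_j}\leq\eta\log j$ for large $K$, because $\Phi(z)=o(z^2)$. So \eqref{jbound} gives
$$x_j\geq\Phi_g\big((1-4\eta)\log j\big)\geq\alpha(1-4\eta)^2\Phi(\log j),$$
which is \eqref{claim}.

It remains to sum. For large $K$ and all $z\geq Y$, we have $z\leq(\gamma+\delta/4)\Phi(z)$ and $\Phi'(z)\geq1$. Hence
\begin{align*}
\sum_{j>K}e^{-x_j}&\leq\int_Y^\infty e^{z-\beta\Phi(z)}\,dz\\
&\leq\int_Y^\infty e^{-(1-\gamma-\delta/2)\Phi(z)}\,\Phi'(z)\,dz\\
&=\frac{e^{-(1-\gamma-\delta/2)\Phi(Y)}}{1-\gamma-\delta/2}.
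\end{align*}
The first term of \eqref{split} is negligible in comparison because $\Phi(Y)=O(Y^2)$. This proves the lemma.
\end{proof}

Mixing over $M$ gives our tail bound.

\begin{theorem}\label{thm:tail}
Let $h$ be a profile and let $0<\delta<1-\gamma$. There are $\eta>0$ and $K_0$, depending only on $h$ and $\delta$, such that every shape exchangeable process satisfies
\begin{equation}\label{annealed}
e_n(K)\leq e^{-(1-\gamma-\delta)\Phi(\log K)}+4\,\prob\big(B(\lceil K^\eta\rceil,\eta)\big)
\end{equation}
for all $n$ and all $K\geq K_0$. If the process obeys $h$, then almost surely, as $K\to\infty$,
\begin{equation}\label{quenched}
\lim_{n\to\infty}\rho_n(K)\leq\exp\left\{-(1-\gamma-o(1))\int_0^{\log K}\frac{y}{h(y)}\,dy\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\eta$ and $K_0$ from Lemma \ref{lem:key}, and let $B=B(\lceil K^\eta\rceil,\eta)$. By Theorem \ref{thm:rep} and Markov's inequality, $\prob(Q_{\bM}(B)\geq1/4)\leq4\,\prob(B)$. Since $e_n(K)\leq\EX{\rho_{\bM}(K)}$ by Theorem \ref{thm:tri}, the lemma gives \eqref{annealed}.

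If the process obeys $h$, then almost surely so does $Q_{\bM}$, and hence $Q_{\bM}(B(m,\eta))\to0$ as $m\to\infty$. The lemma then applies to $\bM$ for all sufficiently large $K$. Using \eqref{rholimit} and letting $\delta\to0$ along a sequence proves \eqref{quenched}.
\end{proof}

When the maximum degree grows polynomially and some fixed vertex has the same growth exponent, the bound is exact. In that case the degree exponent determines the root-finding exponent, whatever the other details of the process.

\begin{corollary}\label{cor:hub}
Let $\gamma\in(0,1)$. Consider a shape exchangeable process in which, almost surely, $\Delta_n=n^{\gamma+o(1)}$ and some vertex not depending on $n$ has degree $n^{\gamma+o(1)}$ in $T_n$. Then almost surely, as $K\to\infty$,
$$\lim_{n\to\infty}\rho_n(K)=K^{-(1-\gamma)/\gamma+o(1)}.$$
\end{corollary}

\begin{proof}
The upper bound is \eqref{quenched} with $h(y)=\gamma y$. For the lower bound, let $u$ be a site of a summable mass tree $M$. Let $\sigma(j)$ be $s_u$ minus the total mass of the $j$ heaviest children of $u$. Each child $c$ has $w(c)\geq w(u)s_c$, so
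\begin{equation}\label{hub1}
\rho_M(j)\geq w(u)\sigma(j)/Z.
\end{equation}
Apart from its parent, its $j$ heaviest children, and the vertex to which it is joined on arrival, $u$ gains a neighbor with conditional probability at most $\sigma(j)$ at each step. Thus, in the stochastic order,
\begin{equation}\label{hub2}
\deg_{T_n}(u)\leq j+2+\text{Bin}(n,\sigma(j)).
\end{equation}

There are countably many sites. So for almost every value $M$ of $\bM$, some site $u$ has degree $n^{\gamma+o(1)}$ with positive $Q_M$-probability. Suppose that $\sigma(j)\leq j^{1-1/\gamma'}$ for some $\gamma'\in(0,\gamma)$ and infinitely many $j$. For these $j$, at time $n=\lfloor j^{1/\gamma'}\rfloor$ the mean degree of $u$ is at most $2j+2$ by \eqref{hub2}. Fatou's lemma then gives $\liminf_nn^{-\gamma'}\deg_{T_n}(u)<\infty$ almost surely, a contradiction. Hence $\sigma(j)\geq j^{1-1/\gamma-o(1)}$, and \eqref{hub1} completes the proof.
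\end{proof}

Our last theorem shows that the rate in Theorem \ref{thm:tail} cannot be improved for any profile.

\begin{theorem}\label{thm:sharp}
For every profile $h$ there is a summable mass tree $M$ such that $Q_M$ obeys $h$ and, under $Q_M$,
$$\log e(K)=\log\rho_M(K)=-(1-\gamma+o(1))\,\Phi(\log K).$$
\end{theorem}

\begin{proof}
Under $Q_M$ we have $\bM=M$, so $e(K)=\rho_M(K)$. By \eqref{quenched}, it suffices to construct $M$ so that $Q_M$ obeys $h$ and the lower bound on $\rho_M(K)$ holds. Both constructions below are summable by Remark \ref{rem:X}, and so have $p=0$.

Suppose that $\gamma>0$, so that $h(y)\geq\gamma y$ and $\Phi(z)\sim z/\gamma$. Attach infinitely many infinite rays to $o$. Give every site of the $i$th ray the mass $C(i+i_0)^{-1/\gamma}$, with $C$ and $i_0$ chosen so that these numbers sum to $1$ over $i$ and are less than $1/2$. At $o$, the quantity $\sigma(j)$ is of order $j^{1-1/\gamma}$, so \eqref{hub1} gives the required lower bound. Only $o$ has degree greater than two. Using \eqref{hub2} with $j=\lceil n^\gamma\rceil$, the Chernoff bound, and the Borel--Cantelli lemma, we get $\Delta_n=O(n^\gamma)$ almost surely.

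Suppose now that $\gamma=0$. Define
$$b_1=3,\qquad z_j=\log(b_1\cdots b_j),\qquad b_{j+1}=\big\lceil e^{h(z_j)}\big\rceil.$$
Give each site of generation $j-1$ exactly $b_j$ children, each of mass $e^{-z_j}$. We have $h(z_j)\leq z_{j+1}-z_j\leq h(z_j)+\log2$. It follows that $z_{j+1}/z_j\to1$, and that
$$\Phi(z_{j+1})-\Phi(z_j)\geq(z_{j+1}-z_j)\frac{z_j}{h(z_j)}\geq z_j.$$
Generation $k$ consists of $e^{z_k}$ sites of equal weight, and this weight is at least $e^{-(z_1+\cdots+z_k)}$. Its total weight is therefore at least $e^{-(z_1+\cdots+z_{k-1})}\geq e^{-\Phi(z_k)}$. Take the first $k$ with $e^{z_k}\geq2K$. Then $z_k\sim\log K$, and any $K$ sites miss at least half of this generation. By \eqref{scale},
$$\rho_M(K)\geq\frac{e^{-\Phi(z_k)}}{2Z}=e^{-(1+o(1))\Phi(\log K)}.$$

It remains to check the degrees. If $h\equiv\log b$, they are at most $b+1$. If $h$ is unbounded, fix $\eta>0$ and let $k=k(n)$ now be the first index with $z_k\geq(1+2\eta)\log n$. Since $z_{j+1}/z_j\to1$, we have $z_k\leq(1+3\eta)\log n$ for large $n$. For the same reason, the number $J$ of indices $j\leq k$ with $z_j\geq(1+\eta)\log n$ tends to infinity.

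Condition on the starting site, which for large $n$ lies in a generation before these $J$. For a given site of generation $k$ to be occupied by time $n$, each of the last $J$ edges leading to it must be crossed within $n$ steps of becoming available. This has probability at most $(n\cdot n^{-1-\eta})^J$. So generation $k$ is reached by time $n$ with probability at most $n^{1+3\eta-\eta J}$, which is summable in $n$. Almost surely, for all large $n$, we thus have
$$\Delta_n-1\leq b_k\leq2e^{h((1+3\eta)\log n)}\leq2e^{(1+3\eta)h(\log n)}.$$
Since $\eta$ is arbitrary and $h$ is unbounded, $Q_M$ obeys $h$.
\end{proof}

\begin{remark}\label{rem:models}
For diffusion over a $d$-regular tree with $d\geq3$, and for linear preferential attachment, a path on $j$ vertices remains a path at the next step with probability $O(1/j)$. So $\prob(T_m\text{ is a path})$ decays faster than exponentially. In the first model, \eqref{annealed} with $h\equiv\log(d-1)$ gives
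$$\sup_nK_n(\varepsilon)\leq\exp\left\{(1+o(1))\sqrt{2\log(d-1)\log(1/\varepsilon)}\right\}\qquad\text{as }\varepsilon\to0.$$
For fixed $d$, this is the order found by \cite{addario2024}. In the second model, $\Delta_n/\sqrt n$ has bounded moments of all orders \citep{mori2005}. With $h(y)=y/2$, the last term of \eqref{annealed} then decays faster than any power of $K$. We obtain $\sup_nK_n(\varepsilon)\leq\varepsilon^{-1+o(1)}$, which is the exponent of \cite{contat2024}.
\end{remark}

\begin{remark}
The tightness in Theorem \ref{thm:sharp} is over the class of processes obeying $h$, and an individual model may do better. For example, the bound of \cite{addario2024} for regular trees is uniform in $d$, whereas ours is not. Similarly, uniform attachment has $\Delta_n\sim\log_2n$ almost surely \citep{devroye1995}, so it obeys $h(y)=\log(1+y)$. For this profile $\Phi(\log K)\sim(\log K)^2/(2\log\log K)$, while the true exponent for uniform attachment is of order $(\log K)^2$. Theorem \ref{thm:sharp} shows that neither loss can be removed using only shape exchangeability and the profile.
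\end{remark}

\section{Appendix}

The first lemma supplies the compactness used in Theorem \ref{thm:rep}. Its proof uses only material preceding that theorem. The main point is that branches of vanishing mass turn into sterile leaves in the limit.

\begin{lemma}\label{lem:compact}
The space $\cM$ is compact, and $M\mapsto\rho_M(K)$ is continuous for every $K$.
\end{lemma}

\begin{proof}
It suffices to show that every sequence $M_n$ has a subsequence along which, for some $M\in\cM$, both $Q_{M_n}(t)\to Q_M(t)$ for all $t$ and $\rho_{M_n}(K)\to\rho_M(K)$ for all $K$. We may assume that all $M_n$ are summable, and we mark their data with the index $n$.

Suppose that $Z_n\to\infty$ along a subsequence. By \eqref{path}, for each $m$ the tree $T_m$ is a path with probability tending to one. All recursive paths on $[m]$ are equally likely, so $M_n\to L$. Also $\rho_{M_n}(K)\geq1-K/Z_n\to1$, as required.

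Otherwise, $Z_n\leq C$ for all $n$ and some $C$. Name the sites by finite words of positive integers, with $o$ the empty word and $u1,u2,\ldots$ the children of $u$ in nonincreasing order of mass. Give unused words mass and weight zero. Then $s^n_{ui}\leq1/i$. Pass to a subsequence along which $s^n_u\to s_u$ for every word $u$. By Fatou's lemma $\sum_is_{ui}\leq s_u$, so the words of positive mass form a mass tree $M$. We have $w_n(u)\to w(u)$ for every word, and Fatou's lemma also shows that $M$ is summable.

For $I\geq3$, let $A_I$ be the finite set of words with length and letters at most $I$, and put
$$\omega_I=Ce^{1-I/(4C)},\qquad a_{n,I}(u)=s^n_u-\sum_{i\leq I}s^n_{ui}=a_n(u)+\sum_{i>I}s^n_{ui}.$$
As $n\to\infty$, we have $a_{n,I}(u)\to a(u)+\sum_{i>I}s_{ui}$. A site outside $A_I$ either lies beyond generation $I$, or lies in the subtree of some $ui$ with $u\in A_I$ and $i>I$. Sites of the first kind have total weight at most $\omega_I$ by \eqref{depth}. Sites of the second kind have $w_n\leq1/(I-1)$ and $a_n\leq1/I$. In particular, $w_n\to w$ uniformly over all words. Applying \eqref{subtree} to the subtrees of the second kind gives
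$$Z_n\leq\frac{1+1/I}{1-2/I}\sum_{u\in A_I}w_n(u)\big(1+a_{n,I}(u)\big)+2\omega_I.$$
Since $w(u)s_{ui}\leq w(ui)$, the sum has a limit that is at most $Z$. Letting $n\to\infty$ and then $I\to\infty$, we obtain
\begin{equation}\label{Zupper}
\limsup_nZ_n\leq Z.
\end{equation}

Now fix a recursive tree $t$ on $[k]$ with $k\geq2$, and a placement $(D,f)$ of $t$ in $M$ with image in $A_I$. For large $n$, this image is contained in $M_n$. Consider the placements in $M_n$ that agree with $f$ outside $D$, and in which each $j\in D$ is either sterile or is sent to a child of $f(j')$ with index greater than $I$. Make these choices one leaf at a time. Earlier choices exclude at most $k$ children, each of mass at most $1/I$. So these placements have total weight at least
$$w_n(f(i_0))\prod_{(i,j)}s_n(f(i),f(j))\prod_{j\in D}\left(a_{n,I}(f(j'))-\frac kI\right)_+,$$
where $x_+=\max\{x,0\}$. Different pairs $(D,f)$ give disjoint families, because $[k]\setminus D$ is the set of vertices sent into $A_I$. We sum over $(D,f)$, let $n\to\infty$, and use $\lim_na_{n,I}\geq a$. Monotone convergence as $I\to\infty$ then gives
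$$\liminf_nZ_nQ_{M_n}(t)\geq ZQ_M(t).$$
Summing over the recursive trees on $[k]$ and comparing with \eqref{Zupper} shows that $Z_n\to Z$ and that $Q_{M_n}(t)\to Q_M(t)$ for each $t$. Since $w_n\to w$ uniformly, we also have $\rho_{M_n}(K)\to\rho_M(K)$.
\end{proof}

The second lemma is deterministic. Counting central vertices by means of integer partitions goes back to \cite{bubeck2017}, and \cite{addario2024} used it to bound such counts for flows on trees. To obtain the exact leading constant, we use an optimized moment bound in part (a), as \cite{justice2019} did for $X$. In part (b), we encode each step of a path in the cheaper of two ways, so that partitions enter only through a lower-order term.

\begin{lemma}\label{lem:count}
Let $M$ be summable. For $k\geq1$ and $x\geq0$, let $N_k(x)$ be the number of sites $u$ with $|u|=k$ and $x(u)\leq x$.
\begin{enumerate}
\item[(a)] If all sites have degree at most $b+1$, where $b\geq2$, then $N_k(x)\leq2\exp\{\sqrt{2x\log b}\}$.
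\item[(b)] Let $g:[0,\infty)\to[1,\infty)$ be such that $g(y)$ and $y/g(y)$ are nondecreasing, and let $\Phi_g(z)=\int_0^zy/g(y)\,dy$. If $\sum_ce^{-g(y_c)}\leq1$ at every site of generation less than $k$, then
$$N_k(x)\leq2\exp\left\{\Phi_g^{-1}(x)+2\sqrt x\right\}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
For a child $c$ of $u$, put $\xi_c=r_c/r_u\leq1$. By \eqref{odds}, $\sum_c\xi_c\leq1$, except that the bound is $2$ at $o$. If $o=u_0,u_1,\ldots,u_k=u$ is the path to $u$, then
\begin{equation}\label{xsum}
x(u)=\sum_{i=1}^ky_{u_i}=\sum_{i=1}^k(k-i+1)\log(1/\xi_{u_i}).
\end{equation}

For (a), let $\lambda>0$. A site other than $o$ has at most $b$ children, so $\sum_c\xi_c^\lambda\leq b^{(1-\lambda)_+}$. This follows from concavity if $\lambda<1$, and from $\xi_c\leq1$ otherwise. At $o$, which has at most $2b$ children, the same bound holds with an extra factor of $2$. Using \eqref{xsum} and summing over $u_k,u_{k-1},\ldots,u_1$ in turn, we find for $\theta>0$ that
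$$N_k(x)\leq e^{\theta x}\sum_{|u|=k}w(u)^\theta\leq2e^{\theta x}\prod_{j=1}^kb^{(1-\theta j)_+}\leq2\exp\left\{\theta x+\frac{\log b}{2\theta}\right\}.$$
Taking the infimum over $\theta$ proves (a).

For (b), define $\ell_0=0$ and
$$\ell_i=\ell_{i-1}+\min\{\log(1/\xi_{u_i}),\,g(y_{u_i})\}.$$
Then $\ell_i\leq y_{u_i}$. Since $y/g(y)$ is nondecreasing,
$$\Phi_g(\ell_i)-\Phi_g(\ell_{i-1})\leq(\ell_i-\ell_{i-1})\frac{y_{u_i}}{g(y_{u_i})}\leq y_{u_i}.$$
Summing over $i$ shows that every site counted by $N_k(x)$ has $\ell_k\leq\Phi_g^{-1}(x)$.

Define the \emph{pattern} of $u$ to be the set of values $k-i+1$ for which $\log(1/\xi_{u_i})>g(y_{u_i})$. For a fixed pattern, $e^{-\ell_k}$ is a product whose $i$th factor is either $\xi_{u_i}$ or $e^{-g(y_{u_i})}$, as the pattern prescribes. Summing over $u_k,\ldots,u_1$ as before, we get $\sum e^{-\ell_k}\leq2$ over the sites with that pattern. Each pattern therefore contributes at most $2\exp\{\Phi_g^{-1}(x)\}$ to $N_k(x)$.

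By \eqref{xsum} and $g\geq1$, a pattern that contributes is a set of positive integers with sum at most $x$. There are $\binom{\lfloor x\rfloor}{J}$ ordered $J$-tuples of positive integers with sum at most $x$. The number of contributing patterns is thus at most
$$\sum_{J=0}^\infty\frac{1}{J!}\binom{\lfloor x\rfloor}{J}\leq\sum_{J=0}^\infty\frac{x^J}{(J!)^2}\leq\left(\sum_{J=0}^\infty\frac{x^{J/2}}{J!}\right)^2=e^{2\sqrt x},$$
which proves (b).
\end{proof}

\end{document}
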